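\documentclass[reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\ran}{ran}
\numberwithin{equation}{section}

\begin{document}

\title[Perforated minimizers of magnetic Dirichlet eigenvalues]{Perforated minimizers for high eigenvalues of the planar magnetic Dirichlet Laplacian near critical flux}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine asymptotically the least magnetic flux with which a planar open set can have $n$ Dirichlet eigenvalues close to the lowest Landau level. It results from a competition between a loss at the outer boundary and a gain from a lattice of tiny holes. When the flux equals $n$, the $n$-th eigenvalue of the disk is asymptotically three times the optimal one. Every nearly optimal domain is then close to a disk and contains a locally triangular array of about $\pi n/(\sqrt3\log\log n)$ holes.
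\end{abstract}

\maketitle

\section{Introduction}

For a bounded, open set $\Omega\subset\mathbb R^2$ and $B>0$, let $H_B^\Omega$ be the Dirichlet realization in $L^2(\Omega)$ of
\begin{align*}
(-i\nabla+A)^2,\qquad A(x_1,x_2)=\frac B2(-x_2,x_1)^T .
\end{align*}
We write $\lambda_1(\Omega,B)\le\lambda_2(\Omega,B)\le\dots$ for its eigenvalues, $N(\lambda,H_B^\Omega)$ for the number of those not exceeding $\lambda$, and $\phi=B|\Omega|/(2\pi)$ for the flux. All eigenvalues lie above $B$, the lowest of the Landau levels $B,3B,5B,\dots$ of the plane. Our subject is the shape optimization problem
\begin{align}\label{eq:problem}
\lambda_n^*(B)=\inf\{\lambda_n(\Omega,B):\ \Omega\text{ bounded and open},\ |\Omega|=1\}.
\end{align}

Erd\H{o}s \cite{Erdos} proved that the disk $D$ of unit area solves \eqref{eq:problem} for $n=1$. Baur \cite{Baur} computed minimizers for $n\le7$ and was led to conjecture that $D$ is optimal among all bounded, open sets as soon as $\phi\ge n$ \cite[Conjecture 4.2]{Baur}. He also noticed that, among unions of disks, the problem becomes highly degenerate at the critical flux $\phi=n$. His computations range over simply connected domains and their disjoint unions. Within the simply connected class, and for fixed $n$, Lotoreichik and Morin \cite{LM} showed that any domain which competes with the disk approaches it as $B\to\infty$. Strong field asymptotics on a fixed domain are found in \cite{BLRS,BW}.

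The value $\phi=n$ is special because a Landau level holds one state per flux quantum. This principle has the following rigorous forms, in which $\mu$ measures the position of the energy in the first Landau gap.

\begin{theorem}[Erd\H{o}s-Loss-Vougalter \cite{ELV}, Frank-Loss-Weidl \cite{FLW}]\label{thm:known}
Let $0<\mu<1$. For any bounded, open $\Omega$,
\begin{align}\label{eq:ELV}
N((1+2\mu)B,H_B^\Omega)\le\frac{\phi}{1-\mu}.
\end{align}
If $\Omega$ tiles the plane, the right hand side can be replaced by $\phi$.
\end{theorem}

Inequality \eqref{eq:ELV} follows from the Riesz mean bound \cite[Theorem 4.1]{FLW} at energy $3B$. For small $\mu$, it is the best bound for general domains that we know of. The tiling case is \cite[Theorem 2.2]{FLW}, where its extension to other domains is left open. Recently, Baur \cite{Baur2} extended it to disks, for which he showed $N(3B,H_B^\Omega)=\lfloor\phi\rfloor$. In particular, $\lambda_n(D,2\pi n)=6\pi n$.

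In this paper we ask what the optimal domains look like at and near the critical flux when $n$ is large and the topology is free. It turns out that they are riddled with holes. With Euler's constant $\gamma$, put
\begin{align}\label{eq:theta}
L=\log\frac1\mu,\qquad \theta=\theta(\mu)=\frac{\pi}{\sqrt3}\,\frac{e^{-\gamma-1/\mu}}{L}.
\end{align}
Our main result, Theorem \ref{thm:main}, says that as $\mu\to0$ and $n/L\to\infty$, the least flux which allows $\lambda_n(\Omega,B)\le(1+2\mu)B$ is
\begin{align}\label{eq:intro}
n+(1+o(1))\sqrt{2nL}-(1+o(1))\,\theta n .
\end{align}
The second term is the cost of the outer boundary, and its constant comes from the isoperimetric inequality. The third term is the area saved by holes, and its constant comes from the densest packing of disks. We draw three consequences.
\begin{enumerate}
\item The optimal constant in \eqref{eq:ELV} is $1+(1+o(1))\theta(\mu)$. It is larger than one, but only by an exponentially small amount.
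\item At critical flux, $\lambda_n^*(2\pi n)=2\pi n\,(1+(4+o(1))/\log n)$, and nearly optimal domains are perforated by a locally triangular array of holes. Thus the conjecture of \cite{Baur} fails for large $n$ by a factor tending to three.
\item The disk is beaten as long as $\phi-n\le(1-\varepsilon)\sqrt{2n\log\log n}$. From $\sqrt{2n\log\log n}$ on, and for $\phi-n=o(n)$, it is optimal on a logarithmic scale.
\end{enumerate}
These statements are asymptotic. They do not contradict the version of the conjecture for simply connected domains that is formulated in \cite{LM}.

Several ingredients have a history. That very small holes can shift planar eigenvalues appreciably is familiar from the crushed ice problem \cite{RT}. Logarithmic capacity governs the eigenvalue clusters of the Landau Hamiltonian outside a fixed obstacle \cite{PR}, and lattices of point scatterers in a magnetic field have been studied extensively, see e.g.\ \cite{HP}. Boundary corrections to the count of eigenvalues near one are known for time-frequency localization operators on regular sets \cite{MR,Kulikov}. Our level set argument follows Talenti \cite{Talenti}, and the packing bound is due to Fejes T\'oth \cite{FT}. The main task here is to prove the lower bound in \eqref{eq:intro}, with both constants, for sets about which nothing is assumed.

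Section \ref{sec:prel} fixes notation and attaches a density of lowest Landau level states to each domain. Section \ref{sec:methods} contains the construction of perforated disks and the matching lower bound. The results are stated and deduced in Section \ref{sec:results}. The level set argument is given in the appendix.

\section{Preliminary propositions}\label{sec:prel}

A \emph{hole} of $\Omega$ is a bounded connected component of $\mathbb R^2\setminus\Omega$. It is convenient to fix the energy and to minimize the flux.

\begin{definition}
For $n\in\mathbb N$ and $0<\mu<1$, let
\begin{align*}
\phi_n(\mu)=\inf\Big\{\frac{B|\Omega|}{2\pi}:\ \Omega\text{ bounded and open},\ \lambda_n(\Omega,B)\le(1+2\mu)B\Big\}.
\end{align*}
The same infimum over sets without holes is denoted by $\phi_n^0(\mu)$.
\end{definition}

By scaling, these numbers do not depend on $B$. Since adding a disjoint disk to $\Omega$ does not raise $\lambda_n$, we have for $B=2\pi\phi$
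\begin{align}\label{eq:dual}
\phi>\phi_n(\mu)\ \Rightarrow\ \lambda_n^*(B)\le(1+2\mu)B,\qquad
\phi<\phi_n(\mu)\ \Rightarrow\ \lambda_n^*(B)\ge(1+2\mu)B .
\end{align}

Until Section \ref{sec:results} we take $B=2$, and $\mu$ is always sufficiently small. The letters $C,c$ denote positive absolute constants. We use the coordinate $z=x_1-ix_2$, write $D_s(z)$ for the closed disk of radius $s$ about $z$, and take norms with respect to $\dd m=\dd x/\pi$. Then $\phi=m(\Omega)$, and the quadratic form of $H_2^\Omega$ on $H_0^1(\Omega)$ is $2\|u\|^2+4q[u]$, where
\begin{align*}
q[u]=\|(\partial_{\bar z}+z/2)u\|^2=\sum_{j\ge1}j\|P_ju\|^2 .
\end{align*}
Here $u$ is extended by zero and $P_j$ is the projection onto the $j$-th Landau level in $L^2(\mathbb C)$. Hence $\lambda_n(\Omega,2)\le2(1+2\mu)$ if and only if $q[u]\le\mu\|u\|^2$ on an $n$-dimensional subspace of $H_0^1(\Omega)$.

The kernel of $P_j$ is $k(z,w)\mathcal L_j(|z-w|^2)$, where $\mathcal L_j$ is the Laguerre polynomial and
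\begin{align*}
k(z,w)=e^{i\operatorname{Im}(z\bar w)-|z-w|^2/2}.
\end{align*}
The expansion $-\log t-\gamma=\sum_{j\ge1}\mathcal L_j(t)/j$ in $L^2(e^{-t}\dd t)$ shows that $\sum_{j\ge1}P_j/j$ has the kernel
\begin{align}\label{eq:green}
G(z,w)=k(z,w)\Big(\log\frac1{|z-w|^2}-\gamma\Big).
\end{align}
The range of $P=P_0$ has the orthonormal basis $e_j=z^je^{-|z|^2/2}/\sqrt{j!}$, $j\ge0$. The unit vectors $k_w=k(\cdot,w)$ satisfy $F(w)=\langle k_w,F\rangle$ for $F\in\ran P$, and
\begin{align}\label{eq:coherent}
\|e^{i\operatorname{Im}(w\bar z)}k_w-k_z\|^2=2-2e^{-|z-w|^2/2}\le|z-w|^2 .
\end{align}

Suppose now that $\lambda_n(\Omega,2)\le2(1+2\mu)$. Let $u_1,\dots,u_n$ be orthonormal eigenfunctions for the first $n$ eigenvalues, $V$ their span, and $\Pi$ the orthogonal projection onto $PV$. We define
\begin{align*}
\sigma=\sum_{j=1}^n|u_j|^2,\qquad \rho(z)=\|\Pi k_z\|^2=\max_{F\in PV,\ \|F\|=1}|F(z)|^2,\qquad \delta=1-\rho .
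\end{align*}
One may think of $\rho$ as the local filling of the lowest Landau level.

\begin{proposition}\label{prop:rho} The following holds.
\begin{enumerate}
\item $0\le\rho\le1$, $\int\rho\dd m=n$, and $\log\rho+|z|^2$ is subharmonic.
\item $\sqrt\delta$ is Lipschitz continuous with constant one.
\item $\rho(z)\le4\int e^{-|z-w|^2/2}\sigma(w)\dd m(w)$ and $\sigma\le C(e^{\Delta}\rho+\mu)$, where $e^\Delta$ is the free heat semigroup at time one.
\end{enumerate}
\end{proposition}

\begin{proof}
For $u\in V$ we have $\|u-Pu\|^2\le q[u]\le\mu\|u\|^2$. So $\|u\|^2\le2\|Pu\|^2$ and $\dim PV=n$.

1. If $F_1,\dots,F_n$ is an orthonormal basis of $PV$, then $\rho=\sum|F_j|^2$, and each $F_je^{|z|^2/2}$ is entire.

2. This follows from $\sqrt{\delta(z)}=\|(P-\Pi)k_z\|$ and \eqref{eq:coherent}.

3. By the Cauchy-Schwarz inequality, $\rho\le2\sum|Pu_j|^2$ and $|Pu_j(z)|^2\le2\int|k(z,w)||u_j(w)|^2\dd m(w)$. For the second bound, write a unit vector $u\in V$ as $u=e^{-H_2^\Omega}\tilde u$ with $\tilde u\in V$ and $\|\tilde u\|\le e^3$. The diamagnetic inequality \cite{AHS} gives
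\begin{align*}
|u|\le e^\Delta|\tilde u|\le e^\Delta|P\tilde u|+C\|\tilde u-P\tilde u\|\le C\big(e^\Delta\sqrt\rho+\sqrt\mu\big).
\end{align*}
It remains to square, apply Jensen's inequality and maximize over $u$ at each point.
\end{proof}

We also need four classical facts.

\begin{proposition}\label{prop:facts}\leavevmode
\begin{enumerate}
\item \cite[Chapters 3 and 5]{Ransford} The logarithmic capacity of a compact set $E$ satisfies $m(E)\le\capa(E)^2$, and $\operatorname{diam}E\le4\capa(E)$ if $E$ is connected. If $\capa(E)>0$, the equilibrium measure $\omega_E$ is a probability measure on $E$ with $\iint\log|z-w|\dd\omega_E\dd\omega_E=\log\capa(E)$.
\item \cite[Chapter III]{FT} If the points of a planar set have mutual distances at least $d$, each Voronoi cell has area at least $\sqrt3d^2/2$. Equality holds only for the regular hexagon of inradius $d/2$ centered at the point.
\item \cite{FMP} For any set $E$ of finite perimeter and finite positive area, there is a disk $D'$ of the same area with $|E\triangle D'|^2\le C|E|^2\big(\Per(E)/\sqrt{4\pi|E|}-1\big)$.
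\item \cite[Lemma 1]{LaurentMassart} A random variable $\Gamma_j$ with density $t^{j-1}e^{-t}/(j-1)!$ on $(0,\infty)$ satisfies, for $y>0$,
\begin{align*}
\mathbb P(\Gamma_j\ge j+\sqrt{2jy}+y)\le e^{-y},\qquad \mathbb P(\Gamma_j\le j-\sqrt{2jy})\le e^{-y}.
\end{align*}
\end{enumerate}
\end{proposition}

\section{Methods}\label{sec:methods}

\subsection{Perforated disks}

A small hole of radius $r$ lifts one state of the lowest Landau level by about $1/\log r^{-2}$ and hardly affects the others. If this state stays below $\mu$, we have saved area without losing an eigenvalue. The holes must be far enough apart that the lifted states do not interact.

\begin{proposition}\label{prop:upper}
As $\mu\to0$ and $n/L\to\infty$, there are disks with circular holes that satisfy $\lambda_n(\Omega,2)\le2(1+2\mu)$ and
\begin{align*}
m(\Omega)=n+(1+o(1))\sqrt{2nL}-(1+o(1))\theta n .
\end{align*}
The disks with the holes filled in satisfy the same eigenvalue bound and have flux $n+(1+o(1))\sqrt{2nL}$.
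\end{proposition}

\begin{proof}
\emph{One hole.} Put $\ell=1/\mu+1/L$, $r^2=e^{-\gamma-\ell}$ and $\tau=\sqrt L$. In the variable $t=|z|^2$, define
\begin{align*}
f_0=\log_+\frac{\min(t,\tau)}{r^2},\qquad f_\infty=\log\frac\tau{r^2},\qquad Q_0=|\partial_{\bar z}f_0|^2+\mu(f_\infty^2-f_0^2).
\end{align*}
Since $1\le\mu f_\infty\le2$, we have $0\le Q_0\le t^{-1}1_{\{r^2<t<\tau\}}+4\log_+(\tau/t)$. In particular, $Q_0$ is supported in $D_{\sqrt\tau}(0)$, $Q_0\le(1+4\tau)/t$, and $\int Q_0\dd m\le3/\mu$. We claim that
\begin{align}\label{eq:onehole}
\int Q_0|F|^2\dd m\le\Big(\mu f_\infty^2-\frac1{2L}\Big)\|F\|^2,\qquad F\in\ran P.
\end{align}
As $Q_0$ is radial, it suffices to check this for $F=e_j$. If $j\ge1$, the left hand side is at most $1+4\tau$, whereas $\mu f_\infty^2\ge1/\mu$. For $j=0$ we use
\begin{align*}
\int_{r^2}^\infty\frac{e^{-t}}t\dd t\le\ell+r^2,\qquad
\int_0^\infty f_0e^{-t}\dd t\ge\ell-\int_\tau^\infty\log\frac t\tau\,e^{-t}\dd t\ge\ell-e^{-\tau}.
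\end{align*}
By Jensen's inequality and $\mu\ell^2\ge\ell+1/L$,
\begin{align*}
\int Q_0|e_0|^2\dd m-\mu f_\infty^2\le\ell+r^2-\mu(\ell-e^{-\tau})^2\le-\frac1L+r^2+3e^{-\tau}\le-\frac1{2L}.
\end{align*}

\emph{Many holes.} Let $\kappa=(L/n)^{1/4}$. Take a triangular lattice of spacing $\sqrt{2L}+3L^{1/4}$, and let $z_1,\dots,z_J$ be its points with $D_{\sqrt\tau}(z_i)\subset\{|z|^2\le(1-2\kappa)n\}$. Then $J=(1+o(1))\pi n/(\sqrt3L)$. Let $f=f_0(\cdot-z_i)$ on $D_{\sqrt\tau}(z_i)$ and $f=f_\infty$ elsewhere. Put $Q_i=Q_0(\cdot-z_i)$ and $Q=\sum_{i=1}^JQ_i$.

The $Q_i$ have disjoint supports, so $Q^{1/2}PQ^{1/2}$ is a block matrix with entries $Q_i^{1/2}PQ_j^{1/2}$. By magnetic translation, the diagonal entries are controlled by \eqref{eq:onehole}. For the others, the Hilbert-Schmidt norm gives
\begin{align*}
\sum_{j\ne i}\|Q_i^{1/2}PQ_j^{1/2}\|\le\frac3\mu\sum_{j\ne i}e^{-(|z_i-z_j|-2L^{1/4})^2/2}\le\frac C\mu e^{-(\sqrt{2L}+L^{1/4})^2/2}\le Ce^{-L^{3/4}}.
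\end{align*}
By Schur's test,
\begin{align}\label{eq:manyholes}
\int Q|F|^2\dd m\le\Big(\mu f_\infty^2-\frac1{3L}\Big)\|F\|^2,\qquad F\in\ran P.
\end{align}

\emph{The outer boundary.} Define $R>1$ by $(R-1)^2=n+\sqrt{2nL}+L$, and let
\begin{align*}
\Omega=\{|z|<R\}\setminus\bigcup_iD_r(z_i).
\end{align*}
Then $R^2=n+(1+o(1))\sqrt{2nL}$ and $Jr^2=(1+o(1))\theta n$, so the fluxes are as stated. Let $\chi=\min(1,(R-|z|)_+)$. For $F\in\operatorname{span}\{e_0,\dots,e_{n-1}\}$, the functions $u=f\chi F$ form an $n$-dimensional subspace of $H_0^1(\Omega)$. Since $(\partial_{\bar z}+z/2)u=F\,\partial_{\bar z}(f\chi)$,
\begin{align}\label{eq:trial}
q[u]-\mu\|u\|^2\le\int Q|F|^2\dd m+\frac{f_\infty^2}3\int_{|z|>R-1}|F|^2\dd m-\mu f_\infty^2\|F\|^2 .
\end{align}
Split $F=F_1+F_2$, where $F_1$ contains the $e_j$ with $j<n_1:=\lceil(1-\kappa)n\rceil$. Under $|e_j|^2\dd m$, the variable $|z|^2$ has the law of $\Gamma_{j+1}$. Proposition \ref{prop:facts}(4) and $\kappa^2n=\sqrt{nL}$ therefore give
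\begin{align*}
\int_{|z|>R-1}|F|^2\dd m\le e^{-c\sqrt{nL}}\|F_1\|^2+\mu\|F_2\|^2 .
\end{align*}
On the support of $Q$ we have $\sum_{j\ge n_1}|e_j(z)|^2=\mathbb P(\Gamma_{n_1}\le|z|^2)\le e^{-c\sqrt{nL}}$. Hence
\begin{align*}
\int Q|F_2|^2\dd m\le\frac{Cn}\mu e^{-c\sqrt{nL}}\|F_2\|^2\le\mu^{10}\|F_2\|^2 .
\end{align*}
We apply \eqref{eq:manyholes} to $F_1$ and the Cauchy-Schwarz inequality to the mixed term. Then \eqref{eq:trial} becomes
\begin{align*}
q[u]-\mu\|u\|^2\le-\frac1{3L}\|F_1\|^2-\frac23\mu f_\infty^2\|F_2\|^2+\mu^4\|F\|^2\le0 .
\end{align*}
This proves the eigenvalue bound for $\Omega$. For the full disk it follows by domain monotonicity.
\end{proof}

\subsection{Arbitrary domains}\label{subsec:lower}

In this subsection, $\Omega$ is any bounded, open set with $\lambda_n(\Omega,2)\le2(1+2\mu)$, and $K=\mathbb C\setminus\Omega$. All $o(\cdot)$ terms refer to $\mu\to0$ and are uniform in $\Omega$ and $n$.

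\medskip
\textbf{Capacity of the complement}
\medskip

We test the Dirichlet condition against measures on $K$. For a complex measure $\nu$ with total variation $\|\nu\|$, put $P\nu=\int k_w\dd\nu(w)$.

\begin{proposition}\label{prop:key}
If $\nu$ has compact support in $K$ and $|\nu|$ has finite logarithmic energy, then
\begin{align}\label{eq:key}
\|\Pi P\nu\|^2\le\mu\iint G(z,w)\dd\nu(w)\dd\bar\nu(z)+4\mu^2\|\nu\|^2 .
\end{align}
\end{proposition}

\begin{proof}
Let $\nu_\varepsilon\dd m$ be a mollification of $\nu$ by a radial probability density. For $u\in V$, the inequality $q[u]\le\mu\|u\|^2$ reads $\sum_{j\ge1}(j-\mu)\|P_ju\|^2\le\mu\|Pu\|^2$. Hence
\begin{align*}
|\langle\nu_\varepsilon,u-Pu\rangle|^2\le\mu\|Pu\|^2\sum_{j\ge1}\frac{\|P_j\nu_\varepsilon\|^2}{j-\mu}
\le\mu\|Pu\|^2\big(\langle\nu_\varepsilon,G\nu_\varepsilon\rangle+4\mu\|\nu\|^2\big).
\end{align*}
Here we used $(j-\mu)^{-1}\le j^{-1}+2\mu j^{-2}$, as well as $\|P_j\nu_\varepsilon\|\le\|\nu\|$, which holds because the kernel of $P_j$ equals one on the diagonal.

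Now let $\varepsilon\to0$. The measure $\nu$ lies in $H^{-1}(\mathbb R^2)$ and annihilates $C_0^\infty(\Omega)$, so $\langle\nu_\varepsilon,u\rangle\to0$. The left hand side thus tends to $|\langle P\nu,Pu\rangle|^2$. By \eqref{eq:green}, $G$ differs from $-2\log|z-w|$ by a continuous kernel. Radial averages of $-\log|\cdot|$ lie below that function, so dominated convergence shows that $\langle\nu_\varepsilon,G\nu_\varepsilon\rangle$ tends to the double integral in \eqref{eq:key}. Maximizing over $u$ with $\|Pu\|=1$ finishes the proof.
\end{proof}

This inequality limits both the size of the holes and their distance. We call a point $z$ \emph{heavy} if
\begin{align*}
\delta(z)\le\mu^2\qquad\text{and}\qquad m(K\cap D_{\mu^2}(z))\ge\mu^5e^{-1/\mu}.
\end{align*}

\begin{corollary}\label{cor:cells}\leavevmode
\begin{enumerate}
\item For any $z$, the set $E=K\cap D_{3\mu^2}(z)$ satisfies
\begin{align*}
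m(E)\le\capa(E)^2\le\exp\big(-\gamma-\rho(z)/\mu+C\mu\big).
\end{align*}
\item For any unit square $S$ and $s>0$, we have $m(S\cap K\cap\{\rho\ge s\})\le C\mu^{-4}e^{-s/\mu}$.
\item If $\delta(z)\le\mu^2$, every component of $K$ that meets $D_{\mu^2}(z)$ is a hole contained in $D_{3\mu^2}(z)$.
\item The distance between two heavy points is either at most $3\mu^2$ or at least
\begin{align*}
d:=\sqrt{2L-3\log L}.
\end{align*}
\end{enumerate}
\end{corollary}

\begin{proof}
For a compact set $E\subset K\cap D_{3\mu^2}(z)$ of positive capacity, put $\dd\nu_{z,E}(w)=e^{i\operatorname{Im}(w\bar z)}\dd\omega_E(w)$. By \eqref{eq:coherent}, and since the bracket in \eqref{eq:green} is positive on $E\times E$,
\begin{align}\label{eq:nu}
\|P\nu_{z,E}-k_z\|\le3\mu^2,\qquad\iint G\dd\nu_{z,E}\dd\bar\nu_{z,E}\le\log\frac1{\capa(E)^2}-\gamma .
\end{align}

1. The first inequality is Proposition \ref{prop:facts}(1). For the second we may assume $\capa(E)>0$. Then \eqref{eq:key} and \eqref{eq:nu} give $\rho(z)-C\mu^2\le\mu(\log\capa(E)^{-2}-\gamma)$.

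2. Cover the set by $C\mu^{-4}$ disks of radius $\mu^2$ centered in it, and apply (1).

3. Otherwise $K\cap D_{3\mu^2}(z)$ contains a continuum of diameter at least $\mu^2$. Its capacity is at least $\mu^2/4$, which contradicts (1).

4. Let $z_1,z_2$ be heavy with $s=|z_1-z_2|>3\mu^2$, and let $E_j=K\cap D_{\mu^2}(z_j)$. Choose $|\zeta|=1$ such that $\|k_{z_1}+\zeta k_{z_2}\|^2=2+2e^{-s^2/2}$, and put $\nu=\nu_{z_1,E_1}+\zeta\nu_{z_2,E_2}$. From $\|(P-\Pi)k_{z_j}\|\le\mu$ and \eqref{eq:nu} we get
\begin{align*}
\|\Pi P\nu\|^2\ge2+2e^{-s^2/2}-C\mu^2 .
\end{align*}
In the double integral in \eqref{eq:key}, each of the two diagonal terms is at most $1/\mu+5L$, because $\capa(E_j)^2\ge m(E_j)$. Each of the two mixed terms is at most $CL$ in modulus, because $\dist(E_1,E_2)\ge\mu^2$. The leading terms cancel and we are left with $e^{-s^2/2}\le C\mu L$. Hence $s\ge d$.
\end{proof}

\textbf{The boundary layer}
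\medskip

Let $\eta=1/\log L$. A closed unit square $S$ of the integer grid is called \emph{thick} if $|S\cap K|\ge\eta$, and \emph{thin} otherwise. Let $T$ be the union of the thick squares and $U=\mathbb C\setminus T$. The set $U$ is bounded and open, and serves as a coarse version of $\Omega$. The unused flux is measured by
\begin{align*}
X=\int_U\delta\dd m,\qquad Z=X+m(\Omega\cap T).
\end{align*}

\begin{proposition}\label{prop:small}
If $\dist(z,T)\le2\log L$, then $\log\rho(z)\le-(1-o(1))L$.
\end{proposition}

\begin{proof}
Let $S$ be a thick square with center $z_0$. We apply Corollary \ref{cor:cells}(2) with $s=\mu L^2$ and note that $\mu^{-4}e^{-L^2}=o(\eta)$. As $\rho$ is continuous, $S\cap\{\rho<\mu L^2\}$ therefore contains a finite union $E$ of disjoint closed disks with $|E|\ge\eta/2$. We have $\eta/(2\pi)\le\capa(E)^2\le1$. The Green function
\begin{align*}
g(z)=\int\log|z-w|\dd\omega_E(w)-\log\capa(E)
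\end{align*}
is continuous, vanishes on $E$ and is harmonic elsewhere. With $R=L^{1/4}$, it satisfies $g\ge\log R$ on $\partial D_{R+1}(z_0)$. Hence
\begin{align*}
\log\rho(z)+|z-z_0|^2-(R+1)^2+(L-2\log L)\Big(1-\frac{g(z)}{\log R}\Big)
\end{align*}
is subharmonic off $E$ and nonpositive on $E\cup\partial D_{R+1}(z_0)$. By the maximum principle, it is nonpositive on $D_{R+1}(z_0)$. If $\dist(z,S)\le2\log L$, then $z$ lies in this disk and $g(z)\le C\log\log L=o(\log R)$. This gives the claim.
\end{proof}

A \emph{boundary square} is a thin square that touches $T$. Since $\delta\ge1/2$ on such squares, there are at most $2\pi X$ of them.

\begin{proposition}\label{prop:layer}
We have $m(U)=n+X-o(Z)$. Moreover, there is an open set $U'\subset U$ with
\begin{align}\label{eq:Uprime}
m(U\setminus U')\le(1+o(1))X,\qquad\Per(U')^2\le(2+o(1))\frac{\pi^2X^2}L,
\end{align}
and
\begin{align}\label{eq:Z}
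Z\ge(1-o(1))\sqrt{2nL}-o(L).
\end{align}
\end{proposition}

\begin{proof}
Since $m(U)=n+X-\int_T\rho\dd m$, we must show $\int_T\rho\dd m=o(Z)$. By Proposition \ref{prop:rho}(3),
\begin{align*}
\int_T\rho\dd m\le8\int_\Omega\sigma(w)\,e^{-\dist(w,T)^2/2}\dd m(w).
\end{align*}
Let $T'=\{\dist(\cdot,T)\le\log L\}$. Propositions \ref{prop:rho}(3) and \ref{prop:small} show that $\sigma=o(1)$ and $\delta\ge1/2$ on $T'$. Thus $m(\Omega\cap T')\le m(\Omega\cap T)+2X$, and $T'$ contributes $o(Z)$ to the last integral. For $w\notin T'$, a nearest point of $T$ lies in a boundary square, so
\begin{align*}
e^{-\dist(w,T)^2/2}\le e^{-(\log L)^2/4}\sum_{S\text{ boundary square}}e^{-\dist(w,S)^2/4}.
\end{align*}
As $\sigma\le C$, these points contribute $o(X)$.

The set $U'$ is provided by Proposition \ref{prop:level} in the appendix, applied with $M=(1-o(1))L$. It satisfies $m(U')\ge n-o(Z)$. The isoperimetric inequality $4\pi^2m(U')\le\Per(U')^2$ now gives $2L(n-o(Z))\le(1+o(1))Z^2$, which implies \eqref{eq:Z}.
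\end{proof}

\textbf{Counting holes}
\medskip

Heavy points lie in $U$, by Proposition \ref{prop:small}. Choose a maximal family $z_1,\dots,z_J$ of heavy points with mutual distances larger than $3\mu^2$. By Corollary \ref{cor:cells}, these distances are at least $d$, each $D_{3\mu^2}(z_j)$ contains a hole, and
\begin{align}\label{eq:alpha}
\alpha_j:=m(K\cap D_{3\mu^2}(z_j))\le(1+o(1))e^{-\gamma-1/\mu}.
\end{align}
Extend the family to a maximal set $\Lambda\subset\mathbb C$ with mutual distances at least $d$. The Voronoi cell $\mathcal C_p$ of $p\in\Lambda$ then lies in $D_d(p)$. Let $\Lambda'$ consist of the points of $\Lambda$ within distance $2d$ of $U$. Their cells are covered by $U$ and the $3d$-neighborhoods of the boundary squares. With Proposition \ref{prop:facts}(2), we obtain
\begin{align}\label{eq:packing}
\frac{\sqrt3d^2}{2\pi}J\le\frac{\sqrt3d^2}{2\pi}\#\Lambda'\le\sum_{p\in\Lambda'}m(\mathcal C_p)\le n+CLZ .
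\end{align}
Together, \eqref{eq:alpha} and \eqref{eq:packing} give
\begin{align}\label{eq:sumalpha}
\sum_j\alpha_j\le(1+o(1))\theta n+o(Z).
\end{align}

\begin{proposition}\label{prop:lower}
We have
\begin{align}\label{eq:KU}
m(K\cap U)\le\sum_j\alpha_j+o(Z+\theta n)
\end{align}
and
\begin{align}\label{eq:master}
m(\Omega)\ge n+Z-\sum_j\alpha_j-o(Z+\theta n).
\end{align}
If $\Omega$ has no holes, then $m(\Omega)\ge n+(1-o(1))Z$.
\end{proposition}

\begin{proof}
Let $S$ be a thin square and $s=\max_S\delta$. Proposition \ref{prop:rho}(2) gives $\int_S\delta\dd m\ge cs^2$. If $s\ge1/2$, we use $m(K\cap S)\le\eta$. If $\mu^2<s<1/2$, Corollary \ref{cor:cells}(2) gives $m(K\cap S)\le C\mu^{-4}e^{-1/(2\mu)}$. In both cases
\begin{align*}
m(K\cap S)\le C\eta\int_S\delta\dd m ,
\end{align*}
so these squares contribute $o(Z)$ to $m(K\cap U)$.

On the remaining thin squares $\delta\le\mu^2$. Their heavy points lie in the disks $D_{3\mu^2}(z_j)$. In each such square, the points that are not heavy can be covered by $C\mu^{-4}$ disks of radius $\mu^2$ whose centers are among these points. They contribute at most $C\mu e^{-1/\mu}m(U)=o(\theta)(n+Z)$ in total. This proves \eqref{eq:KU}. If $\Omega$ has no holes, then $K$ does not meet these squares at all, by Corollary \ref{cor:cells}(3), and $m(K\cap U)=o(Z)$.

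Finally, Proposition \ref{prop:layer} shows
\begin{align*}
m(\Omega)=m(U)+m(\Omega\cap T)-m(K\cap U)=n+Z-o(Z)-m(K\cap U),
\end{align*}
and both lower bounds follow.
\end{proof}

\section{Results}\label{sec:results}

\subsection{The minimal flux}

We return to arbitrary $B>0$, with $L$ and $\theta$ as in \eqref{eq:theta}.

\begin{theorem}\label{thm:main}
As $\mu\to0$ and $n/L\to\infty$,
\begin{align*}
\phi_n(\mu)&=n+\sqrt{2nL}-\theta n+o\big(\sqrt{nL}+\theta n\big),\\
\phi_n^0(\mu)&=n+\sqrt{2nL}+o\big(\sqrt{nL}\big).
\end{align*}
The first expansion is attained by disks with a triangular lattice of circular holes, and the second by disks.
\end{theorem}

\begin{proof}
The upper bounds are Proposition \ref{prop:upper}. By \eqref{eq:master} and \eqref{eq:sumalpha}, any set with $\lambda_n(\Omega,B)\le(1+2\mu)B$ satisfies, after scaling to $B=2$,
\begin{align}\label{eq:final}
\phi\ge n+(1-o(1))Z-(1+o(1))\theta n .
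\end{align}
The last term can be dropped if there are no holes. Now insert \eqref{eq:Z} and note that $L=o(\sqrt{nL})$.
\end{proof}

This identifies the best constant in Theorem \ref{thm:known} near the lowest Landau level.

\begin{corollary}\label{cor:count}
As $\mu\to0$,
\begin{align*}
\sup_\Omega\frac{N((1+2\mu)B,H_B^\Omega)}{\phi}=1+(1+o(1))\,\frac{\pi e^{-\gamma}}{\sqrt3}\,\frac{e^{-1/\mu}}{\log(1/\mu)},
\end{align*}
where the supremum runs over all nonempty, bounded, open sets.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:final} holds uniformly in $n\ge1$, and $Z\ge0$. This gives the upper bound. For the lower bound, use Proposition \ref{prop:upper} with $n=\lceil\theta^{-3}\rceil$, so that $\sqrt{nL}=o(\theta n)$.
\end{proof}

Since the supremum is nondecreasing in $\mu$, it exceeds one for every $\mu\in(0,1)$. So there is no energy in the first Landau gap at which the bound for tiling domains holds for all domains.

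\subsection{Minimizers at critical flux}

It is not known to us whether the infimum \eqref{eq:problem} is attained. The next theorem therefore describes all nearly optimal domains, and in particular any minimizers.

\begin{theorem}\label{thm:critical}
As $n\to\infty$,
\begin{align}\label{eq:critical}
\lambda_n^*(2\pi n)=2\pi n\left(1+\frac4{\log n-3\log\log\log n+\log\frac{\pi^2}6-2\gamma+o(1)}\right).
\end{align}
Let $\Omega_n$ be bounded, open sets of unit area with $\lambda_n(\Omega_n,2\pi n)\le\lambda_n^*(2\pi n)+o(n/(\log n)^2)$. Then:
\begin{enumerate}
\item After translations, $|\Omega_n\triangle D|\to0$.
\item There are
\begin{align*}
J_n=(1+o(1))\frac{\pi n}{\sqrt3\,\log\log n}
\end{align*}
disjoint disks of radius $O(n^{-1/2}(\log n)^{-2})$, each containing a hole of $\Omega_n$.
\item In all but $o(J_n)$ of these disks, the complement of $\Omega_n$ has area
\begin{align*}
(1+o(1))\frac{\sqrt6}\pi\Big(\frac{\log\log n}n\Big)^{3/2}.
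\end{align*}
\item Let $d_n=\sqrt{2\log\log n/(\pi n)}$. For all but $o(J_n)$ of the centers $p$ of these disks, six other centers lie within $o(d_n)$ of the six vertices of a regular hexagon with center $p$ and side $d_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that
\begin{align}\label{eq:mus}
\frac2\mu=\log n-3\log\log\log n+\log\frac{\pi^2}6-2\gamma+s+o(1)
\end{align}
with fixed $s\in\mathbb R$. Then $L=(1+o(1))\log\log n$ and
\begin{align*}
\frac{(\theta n)^2}{2nL}=\frac{\pi^2}6\,\frac{n\,e^{-2\gamma-2/\mu}}{L^3}\to e^{-s}.
\end{align*}
By Theorem \ref{thm:main}, $\phi_n(\mu)-n=\sqrt{2nL}\,(1-e^{-s/2}+o(1))$. For $s\ne0$ this eventually has the sign of $s$, so \eqref{eq:critical} follows from \eqref{eq:dual}.

Now define $\mu$ by $\lambda_n(\Omega_n,2\pi n)=2\pi n(1+2\mu)$. By assumption, \eqref{eq:mus} holds with $s=0$, so $\theta n=(1+o(1))\sqrt{2nL}$. We apply Section \ref{subsec:lower} to $\Omega=\sqrt{\pi n}\,\Omega_n$, for which $m(\Omega)=n$. Inequalities \eqref{eq:Z}, \eqref{eq:sumalpha} and \eqref{eq:master} then force
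\begin{align}\label{eq:saturate}
Z=(1+o(1))\sqrt{2nL},\qquad\sum_j\alpha_j=(1+o(1))\theta n .
\end{align}
In particular, $LZ=o(n)$.

1. By Proposition \ref{prop:layer} and \eqref{eq:KU},
\begin{align*}
m(\Omega\triangle U')\le m(\Omega\cap T)+m(U\setminus U')+m(K\cap U)=o(n).
\end{align*}
By \eqref{eq:Uprime} and \eqref{eq:saturate}, $\Per(U')^2\le(1+o(1))4\pi^2n=(1+o(1))4\pi|U'|$. The claim follows from Proposition \ref{prop:facts}(3).

2. We use the disks $D_{3\mu^2}(z_j)$, scaled back. From \eqref{eq:alpha} and \eqref{eq:saturate} we get $J\ge(1-o(1))\pi n/(\sqrt3L)$. Hence all four members of \eqref{eq:packing} are $(1+o(1))n$, which determines $J$.

3. By the previous step, the mean of the $\alpha_j$ is asymptotically equal to their upper bound \eqref{eq:alpha}. By Markov's inequality, all but $o(J)$ of them equal $(1+o(1))e^{-\gamma-1/\mu}$. The corresponding areas for $\Omega_n$ are $\alpha_j/n$, and
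\begin{align*}
e^{-\gamma-1/\mu}=\frac{\sqrt3L\theta}\pi=(1+o(1))\frac{\sqrt6\,L^{3/2}}{\pi\sqrt n}.
\end{align*}

4. In the same way, all but $o(J)$ of the cells $\mathcal C_{z_j}$ have area $(1+o(1))\sqrt3d^2/2$. A cell is determined by the boundedly many points of $\Lambda$ within distance $2d$ of its center, and its area depends continuously on them. We scale to $d=1$ and use compactness together with the equality case of Proposition \ref{prop:facts}(2). It follows that the center of each such cell has six neighbors in $\Lambda$ which form a regular hexagon of side $d$ around it, up to errors $o(d)$. These neighbors belong to $\Lambda'$. Only $\#\Lambda'-J=o(J)$ points of $\Lambda'$ are not among the $z_j$, and each of them is a neighbor of boundedly many centers. Discarding those centers and scaling back completes the proof.
\end{proof}

Part (4) is a local statement. We do not claim that the orientation of the hexagons is the same throughout the domain.

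\subsection{Minimizers above critical flux}

Finally, we determine how much additional flux is needed before the holes cease to matter at leading order.

\begin{corollary}\label{cor:lil}
Let $B=2\pi(n+t_n\sqrt n)$ with $0\le t_n=o(\sqrt n)$. As $n\to\infty$,
\begin{align}\label{eq:lil}
\log\frac B{\lambda_n^*(B)-B}=(1+o(1))\max\Big\{\frac{t_n^2}2,\ \log\log n\Big\}.
\end{align}
If $t_n\to\infty$, the same quantity with $\lambda_n(D,B)$ in place of $\lambda_n^*(B)$ is $(1+o(1))t_n^2/2$. If $t_n\le(1-\varepsilon)\sqrt{2\log\log n}$ with fixed $\varepsilon\in(0,1)$, then for large $n$ no set without holes solves \eqref{eq:problem}.
\end{corollary}

\begin{proof}
Let $\phi=n+t_n\sqrt n$. For fixed $s>0$, choose $\mu$ such that $L=s\max\{t_n^2/2,\log\log n\}$. Then $n/L\to\infty$ and Theorem \ref{thm:main} applies. If $s>1$, then $\theta n\to0$, so $\phi_n(\mu)>\phi$ for large $n$. Let $s<1$. When the maximum is $t_n^2/2$, we have $\phi_n(\mu)\le n+(\sqrt s+o(1))t_n\sqrt n<\phi$. When it is $\log\log n$, we have $\theta=n^{-o(1)}$ and $\phi_n(\mu)<n\le\phi$. Now \eqref{eq:dual} gives \eqref{eq:lil}.

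The statement about the disk follows in the same way from the expansion of $\phi_n^0(\mu)$, with $L=st_n^2/2$. For the last statement take $L=(1-\varepsilon)\log\log n$. Then $\phi_n(\mu)<\phi<\phi_n^0(\mu)$ for large $n$.
\end{proof}

\appendix

\section{Level sets in the boundary layer}

Next to a straight boundary, the constraints $\Delta\log\rho\ge-4$ and $\rho\le1$ force a layer of width $\sqrt{M/2}$ between $\rho=e^{-M}$ and $\rho=1$. We prove an integrated form of this for general shapes. Here $o(1)$ refers to $M\to\infty$ and is uniform in all other data.

\begin{proposition}\label{prop:level}
Let $T$ be a union of closed unit squares of the integer grid with bounded complement $U$. Let $\rho:\mathbb C\to[0,1]$ be continuous, with $\log\rho+|z|^2$ subharmonic and $\rho\le e^{-M}$ on $T$. Put $X=\int_U(1-\rho)\dd m$. For large $M$, there is a possibly empty open set $U'\subset U$ with smooth boundary such that
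\begin{align*}
m(U\setminus U')\le(1+o(1))X,\qquad\Per(U')^2\le(2+o(1))\frac{\pi^2X^2}M .
\end{align*}
\end{proposition}

\begin{proof}
\emph{A comparison function.} We may assume $U\ne\emptyset$. The problem
\begin{align*}
\Delta\psi=4\min(\psi,1)\quad\text{in }U,\qquad\psi=M\quad\text{on }\partial U
\end{align*}
has the subsolution $0$ and the supersolution $M$, and $U$ satisfies an exterior cone condition. So there is a solution $\psi\in C(\overline U)\cap C^2(U)$ with $0\le\psi\le M$. We set $\psi=M$ on $T$.

The open set $\{\rho e^{\psi-1}>1\}$ is relatively compact in $U$. On it, $\psi>1$, so $\log\rho+\psi-1$ is subharmonic and positive there, with boundary values zero. The set is therefore empty, that is,
\begin{align}\label{eq:compare}
\rho\le e^{1-\psi}.
\end{align}

\emph{A gradient bound.} We claim that
\begin{align}\label{eq:grad}
|\nabla\psi|^2\le C\psi\qquad\text{where }1\le\psi\le M^{1/3}.
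\end{align}
Let $t=\psi(z)$ be in this range. Since $\psi$ takes its maximal value on $T$, the function $\psi-|\cdot|^2$ is superharmonic in the whole plane. The mean of $\psi$ over $D_{3\sqrt t}(z)$ is thus at most $Ct$. If $D_{\sqrt t}(z)$ met $T$, then $D_{3\sqrt t}(z)$ would contain a square of $T$, and $M\le Ct^2$ would follow. This is false for large $M$, so $D_{\sqrt t}(z)\subset U$.

On $D_{\sqrt t}(z)$, write $\psi=\psi_1+\psi_2$, where $\psi_1$ is harmonic and $\psi_2$ vanishes on the boundary. From $0\le\Delta\psi_2\le4$ we get $-t\le\psi_2\le0$ and $|\nabla\psi_2(z)|\le C\sqrt t$. Hence $\psi_1\ge0$ and $\psi_1(z)\le2t$, and Harnack's inequality gives $|\nabla\psi_1(z)|\le C\sqrt t$. This proves \eqref{eq:grad}.

\emph{Level sets.} Let $t_0=M^{1/6}$ and $x=|U\cap\{\psi\ge t_0\}|$. By \eqref{eq:compare}, $x\le(1+o(1))\pi X$. For $t_0\le t<M$, the set $U_t=\{\psi<t\}$ is relatively compact in $U$, and $|U\setminus U_t|\le x$. Put
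\begin{align*}
a(t)=|U_t|,\qquad I(t)=\int_{U_t}\Delta\psi\dd x_1\dd x_2 .
\end{align*}
On $U\cap\{\psi>1\}$ we have $\Delta\psi=4$. So $\psi$ is smooth there, its critical points form a null set, $a$ is absolutely continuous, and
\begin{align}\label{eq:I}
I(t)=I(t_0)+4(a(t)-a(t_0)).
\end{align}
Almost every $t$ is a regular value with $I(t)=\int_{\partial U_t}|\nabla\psi|$ and $a'(t)=\int_{\partial U_t}|\nabla\psi|^{-1}$. For such $t<t_0^2$, \eqref{eq:grad} gives $I(t_0)\le I(t)\le Cta'(t)$. Dividing by $t$ and integrating over $(t_0,t_0^2)$, we find
\begin{align*}
I(t_0)\le\frac{Cx}{\log M}.
\end{align*}
By the Cauchy-Schwarz inequality and \eqref{eq:I},
\begin{align*}
\int_{t_0}^M\Per(U_t)^2\dd t\le\int_{t_0}^MI(t)a'(t)\dd t\le I(t_0)x+2x^2=(2+o(1))x^2 .
\end{align*}
Hence some regular value $t$ satisfies $\Per(U_t)^2\le(2+o(1))x^2/M$, and we take $U'=U_t$.
\end{proof}

\end{document}
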